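# Forward Regression for Sparse Additive Models: Nearly Minimax Rates on Every Design for Most Amplitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns greedy estimation of a sparse additive model when nothing is assumed about the dependence among the covariates. Suppose the components lie in a second-order Sobolev ball, the noise is Gaussian, the number $r$ of relevant variables is fixed, and the dimension $p$ is polynomial in the sample size $n$. The guarantee of Liu and Chen for additive forward regression is then a squared error of order $\sqrt{\log n/n}$. We propose an algorithm called reweighted forward regression, which attains $n^{-4/5+o(1)}$ in $pn^3\,\mathrm{polylog}(n)$ operations. This holds for every design, every support and every choice of component shapes, provided the $r$ amplitudes multiplying the components avoid an exceptional set of vanishing volume. Under a separation condition, the algorithm also recovers the relevant variables. We give a design on which the original algorithm stays at $n^{-1/2}$ for a constant fraction of amplitudes. The results are theoretical, and the $o(1)$ in the exponent decays very slowly.

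## 1 Introduction

Sparse additive models allow nonlinear effects when there are more covariates than observations. They are usually fitted by *convex regularization* or by *greedy pursuit*. For both approaches, the known rates depend sharply on what is assumed about the design.

Convex regularization is well understood on well-conditioned designs. For second-order Sobolev components, Koltchinskii and Yuan [9], Raskutti et al. [12] and Tan and Zhang [14] obtain the minimax rate, essentially $r(n^{-4/5}+\log p/n)$. Yao and Zhang [17] adapt to unknown smoothness. These results require independence, or a restricted eigenvalue or compatibility condition. Without such a condition, the guarantee in [14] is $\sqrt{\log p/n}$. Exhaustive search over supports needs no design condition, but it fits about $p^r$ models.

Greedy pursuit shows the same division. Building on [1], Liu and Chen [11] introduce additive forward regression (AFR). Their Theorem 1 states the rate $\sqrt{\log n/n}$ for $p=O(n^\xi)$ with no design condition, together with selection consistency. They attribute the gap to $n^{-4/5}$ to their analysis, and announce that eigenvalue conditions close it up to a logarithm. Later analyses of forward regression [10, 19] also use eigenvalue conditions.

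For linear models, there is complexity-theoretic evidence that fast rates are hard to obtain when both design and signal are worst-case [18]. Two results avoid this obstacle. Kelner et al. [8] allow a few outlying eigenvalues. Chandrasekaran et al. [2], the closest work to ours, allow any design but draw the support at random. We know of no method that beats $\sqrt{\log p/n}$ on every design and every support, even for typical coefficients, in polynomial time with an exponent free of $r$.

In this paper we keep the design, the support and the component shapes arbitrary. In the spirit of smoothed analysis [13], we exclude only a small set of amplitudes. For fixed $r$, polynomial $p$ and Gaussian noise, the contributions are:

(i) We formulate reweighted forward regression (RFR), whose cost is linear in $p$.

(ii) We prove that RFR attains $n^{-4/5+o(1)}$ outside a set of amplitudes of vanishing volume, in empirical norm and, after truncation, in population norm. Under a separation condition it also selects the relevant variables.

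(iii) We show that AFR does not have this property.

The algorithm combines two existing tools. One is Clarkson's iterative reweighting for linear programming [3]. The other is a block version of the Lewis weight iteration of Cohen and Peng [4], which is related to Forster's transform [6]. What is new is the proof that their combination cannot adapt finely enough to the amplitudes to make the components cancel.

Section 2 sets up the problem and Section 3 describes RFR. Section 4 contains the main theorem and its proof. Section 5 gives the lower bound for AFR, and Section 6 concludes.

## 2 Sparse Additive Models and Their Amplitudes

We observe

$$Y^i=m(X^i)+\epsilon^i,\qquad m(x)=\mu+\sum_{j\in S}a_jf_j(x_j),\qquad i=1,\dots,n. \tag{1}$$

The $\epsilon^i$ are independent $N(0,\sigma^2)$, $X^i\in[0,1]^p$, $p\ge2$ and $|S|=r\ge 1$. The design is fixed and arbitrary, except in Corollary 2.

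For an integer $\beta\ge1$, each *shape* $f_j$ lies in the Sobolev space of order $\beta$, with $\|f_j\|_\infty\le B$ and $\int_0^1(f_j^{(\beta)})^2\le B^2$. The setting of [11] is $\beta=2$. The *amplitudes* $a=(a_j)_{j\in S}$ lie in $[-1,1]^r$, and $\operatorname{vol}$ is the uniform probability on this cube. Throughout, $C$ denotes constants depending only on $\beta$.

We identify a function $f$ with the vector $n^{-1/2}(f(X^i))_{i\le n}$, and scale $Y$ and $\epsilon$ in the same way. The Euclidean norm $\|\cdot\|$ is then the empirical norm.

Let $K=\lceil n^{1/(2\beta+1)}\rceil$. For variable $j$, take as knots the points $0,1/K,\dots,1$ and the order statistics of $X_j$ of ranks $\lceil in/K\rceil$, $1\le i<K$. They cut $[0,1]$ into at most $2K$ cells, namely left-closed intervals and the point $\{1\}$. Each cell has length at most $1/K$ and has at most $n/K$ observations in its interior.

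Our splines are the functions that are polynomials of degree less than $\beta$ on each cell. They form a space of dimension at most $D=2\beta K$. Let $\Phi_j$ be an orthonormal basis of the centered spline vectors of variable $j$. Let $P_A$ be the projection onto the constants and the splines of the variables in $A$.

On a cell $I$, the Taylor polynomial of $f_j$ at the left endpoint is exact at that point. Elsewhere on $I$ its squared error is at most $K^{1-2\beta}\int_I(f_j^{(\beta)})^2$. Summing over the observations gives, on every design,

$$\|(I-P_{\{j\}})f_j\|\le BK^{-\beta}\le B\sqrt{K/n}. \tag{2}$$

We write $u_j=\Phi_j\Phi_j^Tf_j$, so that $\|u_j\|\le B$, and $g(a)=\sum_{j\in S}a_ju_j$.

## 3 Reweighted Forward Regression

AFR commits to one variable at each step. RFR instead keeps a weight on every variable, regresses out what the heavily weighted variables can explain, and raises the weights of the variables that would still improve the fit.

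For a matrix $M\succeq I$, the vector $M^{-1}v$ is the residual of ridge regression with kernel $M-I$. Define

$$\|v\|_M^2=v^TM^{-1}v,\qquad G_j(M)=\Phi_j^TM^{-1}\Phi_j+n^{-1}I,$$

$$c_j(M,v)=\|G_j(M)^{-1/2}\Phi_j^TM^{-1}v\|.$$

By the Woodbury identity, $c_j(M,v)^2$ is the decrease in $\|v\|_M^2$ when $n\Phi_j\Phi_j^T$ is added to $M$. It is thus the gain of a forward step on variable $j$.

The algorithm has three parameters: an integer $T\ge1$, a factor $\kappa>1$ and an integer $\nu\ge2$. From these we set

$$\tau_t=\nu^{-9^{t-1}},\qquad \Lambda=\nu^{9^T},\qquad k=\kappa\Lambda^2,\qquad q=\lceil48k\log n\rceil .$$

For a positive probability vector $w$ on the variables, and $\theta=1-1/\log n$, let

$$F_w(M)=I+k\sum_{j=1}^pw_j\,\Phi_jG_j(M)^{-\theta}\Phi_j^T .$$

Let $M(w)$ be the result of applying $F_w$ to the identity $\lceil\log^2n\rceil$ times. The algorithm is given in Figure 1.

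---

**Input:** the data, and $T,\kappa,\nu$

Let $y$ be the centered response, $\mathcal A=\emptyset$, and $W_j=1$ for all $j$.

**for** $t=1,\dots,T$

1. Let $w=W/\sum_jW_j$ and $M_t=M(w)$.
2. Draw $q$ variables independently from $w$ and add them to $\mathcal A$.
3. Let $z_j=c_j(M_t,y)/\max_lc_l(M_t,y)$, with $0/0=0$.
4. Replace each $W_j$ by $W_j\,\kappa^{\min(1,\,z_j/\tau_t^2)}$.

**end for**

**Output:** $\mathcal A$ and an additive least squares spline fit $\widehat m$ on $\mathcal A$

---

Figure 1: THE REWEIGHTED FORWARD REGRESSION ALGORITHM

The draws in step 2 do not affect the weights, so each $M_t$ is a deterministic function of the design and $y$. For variable selection, we use a threshold $\lambda$ and set

$$\widehat S=\{j\in\mathcal A:\|(P_{\mathcal A}-P_{\mathcal A\setminus j})Y\|>\lambda\}.$$

One application of $F_w$ costs $O(pn^3)$ real arithmetic operations, counting an eigendecomposition as cubic. For the parameters allowed below, computing $\widehat m$ therefore costs $O(Tpn^3\log^2n)$.

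## 4 Theoretical Properties

Define

$$\Gamma=\kappa\Lambda^4,\qquad \Psi=\Gamma\,(\sigma^2+r^2B^2)\Big(n^{-2\beta/(2\beta+1)}+\frac{\log p}{n}\Big).$$

Selection needs some identifiability, since a relevant column may be duplicated. We measure it by

$$\Delta=\min\{\|(I-P_A)m\|:\ |A|\le\Gamma,\ S\not\subseteq A\}.$$

**Theorem 1.** *Assume model (1), and*

$$\nu\ge\max(2r,\,45\log n),\qquad \kappa\ge10^rp^{r/T},\qquad \Gamma\le n. \tag{3}$$

*For every design, support $S$ and shapes $(f_j)$, there is a set $E\subset[-1,1]^r$ with $\operatorname{vol}(E)\le6T/\nu$ such that the following holds. For every $a\notin E$, with probability at least $1-3/n$,*

$$|\mathcal A|\le\Gamma\qquad\text{and}\qquad\|\widehat m-m\|^2\le C_1\Psi,$$

*where $C_1$ depends only on $\beta$. On the same event, $\widehat S=S$ whenever $2\sqrt{C_1\Psi}\le\lambda<\Delta/2$.*

**Corollary 1.** *Let $r,B,\sigma,\beta$ be fixed and $p=O(n^\xi)$. The following statements hold uniformly over designs, supports and shapes, with probability tending to one.*

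*(a) For each $\gamma\in(0,1]$, suitable parameters give $\|\widehat m-m\|^2=O(n^{-2\beta/(2\beta+1)+\gamma})$ outside a set of amplitudes of volume $O(n^{-c})$, where $c=c(r,\xi,\gamma)>0$.*

*(b) Parameters depending only on $n$ give $\|\widehat m-m\|^2\le n^{-2\beta/(2\beta+1)+o(1)}$ outside a set of amplitudes of volume $o(1)$.*

*Proof.* For (a), take $T=\lceil4r\xi/\gamma\rceil$, $\kappa=n^{\gamma/2}$ and $\nu=\lfloor n^{\gamma/(8\cdot9^T)}\rfloor$. Then $\Gamma\le n^\gamma$.

For (b), take $T=\lfloor(\log\log n)/10\rfloor$, $\kappa=n^{1/\sqrt T}$ and $\nu=\lceil e^{\sqrt{\log n}}\rceil$. Then $9^T\le(\log n)^{1/4}$, so $\Gamma=n^{o(1)}$.

In both cases (3) holds for large $n$. ∎

**Corollary 2.** *Let the $X^i$ be i.i.d. from any law $P$ on $[0,1]^p$, independent of the noise. Assume (3), and let $\widehat m_L$ be $\widehat m$ truncated to $[-L,L]$. There is a nonrandom set $E'$ with $\operatorname{vol}(E')\le\sqrt{6T/\nu}$ such that, if $a\notin E'$ and $\|m\|_\infty\le L$, then*

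$$\int(\widehat m_L-m)^2dP\le C\Psi+C\Gamma L^2\Big(n^{-2\beta/(2\beta+1)}+\frac{\log p}n\Big)$$

*with probability at least $1-6/n-\sqrt{6T/\nu}$.*

For $\beta=2$, these results replace the rate $\sqrt{\log n/n}$ of [11] by $n^{-4/5+o(1)}$ for most amplitudes. The exponent is optimal in this sense too. For $r=1$ and uniform covariates, the usual Fano argument [16, Chapter 2] bounds the average error probability over a finite family of shapes. It does so uniformly over $|a|\ge1/2$, and hence also on average over these amplitudes.

The slow rate can be kept on the exceptional set. Suppose an estimator $\widetilde m$ satisfies $\|\widetilde m-m\|\le\rho$ with high probability, for a known $\rho\ge\sqrt{C_1\Psi}$. The estimator of [14] allows $\rho^2$ of order $\sqrt{\log p/n}$. Return $\widehat m$ if $\|\widehat m-\widetilde m\|\le2\rho$, and $\widetilde m$ otherwise. With high probability, the result has error at most $3\rho$ for every $a$, and equals $\widehat m$ for $a\notin E$.

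The proof of Theorem 1 first studies an *ideal run*, in which $y$ is replaced by $g(a)$. Each round of this run greatly increases the weight of a relevant variable, unless the signal is already explained or its components nearly cancel in $\|\cdot\|_{M_t}$. For a fixed norm, few amplitudes produce cancellation. The difficulty is that $M_t$ depends on $a$. We show that it is nearly constant on small cubes of amplitudes, and the same stability estimate then handles the noise.

### 4.1 The matrix $M(w)$

For positive semidefinite matrices, write $U\approx_\delta U'$ if $e^{-\delta}U\preceq U'\preceq e^\delta U$. This implies $I+U\approx_\delta I+U'$.

For $M\succeq I$ we have $n^{-1}I\preceq G_j\preceq2I$ and $\Phi_j^TM^{-1}\Phi_j\preceq G_j$. Since $n^{-(1-\theta)}=e^{-1}$, it follows that

$$e^{-1}G_j^{-1}\preceq G_j^{-\theta}\preceq2G_j^{-1},\qquad \|G_j^{-1/2}\Phi_j^TM^{-1/2}\|_{\rm op}\le1. \tag{4}$$

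**Lemma 1.** *Let $M=M(w)$ and $F=F_w(M)$.*

*(i) $M\preceq F\preceq2M$.*

*(ii) $\sum_jw_jc_j(M,v)^2\le6\|v\|_M^2/k$ for all $v$.*

*(iii) If $\max_j|\log(w_j/w_j')|\le b$, then $M(w)-I\approx_{b\log n}M(w')-I$.*

*(iv) If $A$ consists of $q$ independent draws from $w$, then with probability at least $1-1/n$ we have $\|(I-P_A)v\|^2\le2\|v\|_M^2$ for all $v$.*

*Proof.* Inversion reverses the semidefinite order, and the power $\theta\in(0,1)$ preserves it by the Löwner–Heinz inequality. Hence $F_w$ is monotone. Moreover, if $U,U'\succeq I$, $U\approx_\delta U'$ and $\max_j|\log(w_j/w'_j)|\le b$, then

$$F_w(U)-I\approx_{b+\theta\delta}F_{w'}(U')-I. \tag{5}$$

Iterating (5) from the identity gives (iii), because $\sum_{l\ge0}\theta^l=\log n$.

The iterates increase, and $F_w(I)\preceq(1+k)I$. By (5) with $b=0$, the iterates numbered $l$ and $l+1$ differ by a factor of at most $(1+k)^{\theta^l}$. For $l\ge\log^2n$, this factor is at most $(1+n)^{1/n}\le2$. This proves (i).

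By (4) and (i),

$$\frac ke\sum_jw_jc_j(M,v)^2\le v^TM^{-1}FM^{-1}v\le2\|v\|_M^2,$$

which proves (ii).

For (iv), let $U_j=I+k\Phi_jG_j^{-\theta}\Phi_j^T$. Then $\sum_jw_jU_j=F$, and $U_j\preceq3kF$ by (4) and (i). We use the matrix Chernoff inequality [15, Theorem 1.1]: an average of $q$ i.i.d. positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $R$ is $\succeq I/2$, except with probability at most $ne^{-q/(8R)}$.

Apply this to $F^{-1/2}U_jF^{-1/2}$ with $R=3k$. With probability at least $1-1/n$, the average $\bar U$ of the sampled $U_j$ satisfies $\bar U\succeq F/2\succeq M/2$. The matrix $\bar U$ acts as the identity on the orthogonal complement of the range of $P_A$. Therefore $\|(I-P_A)v\|^2\le v^T\bar U^{-1}v\le2\|v\|_M^2$. ∎

For $M=I+N$, define the seminorm

$$[v]_M=\max\Big\{\max_jc_j(M,v),\ \|N^{1/2}M^{-1}v\|\Big\}.$$

By (4) and $N\preceq M$, we have $[v]_M\le\|v\|_M\le\|v\|$. This seminorm is useful because it is small for the noise vector, whose Euclidean norm is not.

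**Lemma 2.** *Let $M=I+N$ and $M'=I+N'$, with $N\approx_\delta N'$ and $\delta\le1$. Then for all $j,g,h$,*

$$|c_j(M',g+h)-c_j(M,g)|\le5\delta\|g\|_M+6[h]_M .$$

*Proof.* Write $N-N'=N^{1/2}ZN^{1/2}$, where $\|Z\|_{\rm op}\le e^\delta-1\le2\delta$. Then

$$M'^{-1}-M^{-1}=M'^{-1}N^{1/2}ZN^{1/2}M^{-1}.$$

Also $\|M'^{-1/2}N^{1/2}\|_{\rm op}\le\sqrt e<2$. With $G_j'=G_j(M')$, inequality (4) gives

$$\|G_j'^{-1/2}\Phi_j^T(M'^{-1}-M^{-1})v\|\le4\delta[v]_M .$$

Since $G_j\approx_\delta G'_j$, the quantity $\|G_j'^{-1/2}\Phi_j^TM^{-1}v\|$ differs from $c_j(M,v)$ by at most $\delta c_j(M,v)$. Hence

$$|c_j(M',v)-c_j(M,v)|\le5\delta[v]_M.$$

Apply this to $v=g$ and to $v=h$, and use the triangle inequality for the seminorm $c_j(M',\cdot)$. ∎

### 4.2 The ideal run

Set

$$\eta_0=C_0\sqrt{k(\sigma^2+r^2B^2)(K+\log p)/n},\qquad \eta=\Lambda\eta_0,$$

where $C_0\ge1$ is chosen in Section 4.4. Write $g=g(a)$, and let $M_t=M_t(a)$ be the matrices of the ideal run. We call round $t$ *regular* for $a$ if

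$$\|g\|_{M_t}>\eta\qquad\text{and}\qquad\|g\|_{M_t}\ge\tau_t\max_{j\in S}\|u_j\|_{M_t}. \tag{6}$$

**Lemma 3.** *In a regular round,*

$$\max_{j\in S}c_j(M_t,g)\ge\tau_t^2\|g\|_{M_t}. \tag{7}$$

*For every $a$, at least one of the $T$ rounds is not regular.*

*Proof.* We drop the index $t$. Write $u_j=\Phi_jb_j$. By (6) and $\eta^2\ge B^2/n$,

$$b_j^TG_jb_j=\|u_j\|_M^2+\|u_j\|^2/n\le2\tau^{-2}\|g\|_M^2 .$$

The Cauchy–Schwarz inequality gives

$$\|g\|_M^2=\sum_{j\in S}a_jb_j^T\Phi_j^TM^{-1}g\le\sqrt2\,r\tau^{-1}\|g\|_M\max_{j\in S}c_j(M,g).$$

Since $\tau\le1/\nu\le1/(2r)$, this proves (7).

Every $c_j(M,g)$ is at most $\|g\|_M$. So some $j\in S$ has $z_j\ge\tau^2$, and its weight is multiplied by $\kappa$.

We next bound the total weight. By (7) and Lemma 1(ii), $\sum_jw_jz_j^2\le6/(k\tau^4)$. Thus the variables with $z_j>\tau^3$ have $w$-mass at most $6/(k\tau^{10})\le6/\kappa$. Every other weight is multiplied by at most $\kappa^\tau\le e$, because $\log\kappa\le\log n\le1/\tau$. Hence $\sum_jW_j$ grows by a factor of at most $e+6<9$.

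Suppose all $T$ rounds were regular. No weight ever decreases, so some $j\in S$ would end with $W_j\ge\kappa^{T/r}\ge10^Tp$. The total weight would be at most $9^Tp$, which is a contradiction. ∎

### 4.3 Stability and the exceptional set

**Lemma 4.** *Let $t\le T$, and suppose rounds $1,\dots,t-1$ are regular for $a$. Let $0\le\omega\le\nu\tau_t$, and let $h$ satisfy*

$$[h]_{M_i}\le\omega\tau_i^{-2}\|g\|_{M_i}\qquad\text{for all }i<t .$$

*Then the run with input $g+h$ produces a matrix $M'_t\approx_1M_t$.*

*Proof.* Let $W$ and $W'$ be the weights of the two runs at the start of round $i$, and put

$$\delta_i=2\log n\cdot\max_j|\log(W_j/W'_j)|.$$

Normalizing the weights at most doubles their logarithmic discrepancy. So Lemma 1(iii) gives $M_i-I\approx_{\delta_i}M_i'-I$.

We show by induction that $\delta_i\le\omega/(\nu\tau_i)$ for $i\le t$. This bound is at most one, which gives the lemma. Clearly $\delta_1=0$.

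Assume the bound for some $i<t$, and write $\tau=\tau_i$. By Lemma 2, corresponding scores in the two runs differ by at most

$$d=11\,\omega\tau^{-2}\|g\|_{M_i}.$$

Their maxima also differ by at most $d$. By (7),

$$|z'_j-z_j|\le\frac{2d}{\max_lc_l(M_i,g)}\le22\,\omega\tau^{-4}.$$

The logarithm of the multiplier in step 4 is Lipschitz in $z_j$, with constant $\tau^{-2}\log\kappa\le\tau^{-3}$. Using $45\log n\le\nu\le1/\tau$ and $\tau_{i+1}=\tau^9$, we get

$$\delta_{i+1}\le\delta_i+44\,\omega\tau^{-7}\log n\le45\,\omega\tau^{-7}\log n\le\omega\tau^{-8}\le\frac{\omega}{\nu\tau_{i+1}} .\qquad∎$$

Let $E_t$ be the set of amplitudes whose first irregular round is $t$ and for which $\|g\|_{M_t}>\eta$. Let $E=\bigcup_{t\le T}E_t$. These sets are Borel and do not depend on the noise or on $\mu$.

**Lemma 5.** $\operatorname{vol}(E)\le6T/\nu$.

*Proof.* Fix $t$ and put $\omega=\nu\tau_t$, which is the reciprocal of an integer. Tile $[-1,1]^r$ by cubes of side $\omega$. Consider a cube that contains a point $a^0\in E_t$, and write $M_i^0=M_i(a^0)$.

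For any $a$ in this cube, let $h=g(a)-g(a^0)$. For $i<t$, regularity of round $i$ for $a^0$ gives

$$[h]_{M_i^0}\le r\omega\max_{j\in S}\|u_j\|_{M_i^0}\le\omega\tau_i^{-2}\|g(a^0)\|_{M_i^0}.$$

By Lemma 4, $M_t(a)\approx_1M_t^0$ throughout the cube.

Choose $j^*\in S$ maximizing $\|u_j\|_{M_t^0}$. If $a\in E_t$ lies in the cube, then the second condition in (6) fails for $a$. Passing from $M_t(a)$ to $M_t^0$ yields

$$\|g(a)\|_{M_t^0}<e\,\tau_t\|u_{j^*}\|_{M_t^0}. \tag{8}$$

The norm in (8) does not depend on $a$. Fix all coordinates except $a_{j^*}$. By the triangle inequality, any two values of $a_{j^*}$ satisfying (8) differ by less than $2e\tau_t$.

By Fubini's theorem, $E_t$ occupies at most a fraction $2e\tau_t/\omega\le6/\nu$ of the cube. Summing over the cubes and over $t$ completes the proof. ∎

### 4.4 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Fix $a\notin E$, and let $t$ be its first irregular round, which exists by Lemma 3. Since $a\notin E_t$, we have $\|g\|_{M_t}\le\eta$. Write $y=g+h$. Then $h$ is the centered noise plus an approximation error, and the latter has norm at most $rB\sqrt{K/n}$ by (2).

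*The noise is small in each $[\,\cdot\,]_{M_i}$.* The ideal matrices $M_i=I+N_i$ are nonrandom. Each linear map in the definition of $[\,\cdot\,]_{M_i}$ has operator norm at most one. The maps defining the $c_j$ have rank at most $D$. By Lemma 1(i) and (4), the remaining map has squared Frobenius norm at most

$$\operatorname{tr}(N_iM_i^{-1})\le2k\sum_jw_j\operatorname{tr}\big(G_j^{-1}\Phi_j^TM_i^{-1}\Phi_j\big)\le2kD .$$

For a matrix $U$ with $\|U\|_{\rm op}\le1$, Gaussian concentration gives

$$\mathbf P\Big(\|U\epsilon\|>\sigma\big(\|U\|_F+\sqrt{2x}\big)/\sqrt n\Big)\le e^{-x}. \tag{9}$$

Take $x=\log(T(p+1)n)$, and note that $T\le n$ and $\log n\le CK$. For a large enough $C_0$, a union bound shows that, with probability at least $1-1/n$,

$$[h]_{M_i}\le\eta_0\qquad\text{for all }i\le T.$$

*The actual run follows the ideal run.* On this event, $[h]_{M_i}\le\|g\|_{M_i}/\Lambda$ for all $i<t$, because these rounds are regular. Apply Lemma 4 with $\omega=1/\Lambda\le\nu\tau_t$. The actual matrix $M_t'$ then satisfies $\|g\|^2_{M_t'}\le e\eta^2$.

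Now apply Lemma 1(iv) to the draws of round $t$, conditionally on the data. Except with further probability $1/n$, we get $\|(I-P_{\mathcal A})g\|^2\le2e\eta^2$. Together with (2), this gives

$$\|(I-P_{\mathcal A})m\|^2\le C\Psi .$$

*The final fit has small variance.* Put $Q=Tq$. Since $T\log n\le\Lambda$, we have

$$|\mathcal A|\le Q\le49\kappa\Lambda^3\le\Gamma.$$

There are at most $(p+1)^Q$ sets of size at most $Q$, and each corresponding projection has rank at most $1+QD$. By (9) and a union bound, except with probability $1/n$,

$$\|P_{\mathcal A}\epsilon\|^2\le C\sigma^2Q(K+\log p)/n\le C\Psi .$$

The estimation bound follows from

$$\|\widehat m-m\|^2=\|(I-P_{\mathcal A})m\|^2+\|P_{\mathcal A}\epsilon\|^2.$$

*Selection.* Put $\zeta=\sqrt{C_1\Psi}$. By (2), we may choose $C_1$ so that $\zeta$ bounds each of $\|(I-P_{\mathcal A})m\|$, $\|P_{\mathcal A}\epsilon\|$ and $\|(I-P_S)m\|$. Since $\Delta>\zeta$, we must have $S\subseteq\mathcal A$.

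For $j\in\mathcal A\setminus S$, the set $\mathcal A\setminus j$ still contains $S$, so

$$\|(P_{\mathcal A}-P_{\mathcal A\setminus j})Y\|\le\|(I-P_S)m\|+\zeta\le2\zeta\le\lambda .$$

For $j\in S$, the same statistic is at least $\Delta-2\zeta>\lambda$. Hence $\widehat S=S$. ∎

*Proof of Corollary 2.* Write $E(X)$ for the exceptional set of the realized design. Let $E'$ be the set of $a$ with $\mathbf P(a\in E(X))>\sqrt{6T/\nu}$. Fubini's theorem and Markov's inequality give $\operatorname{vol}(E')\le\sqrt{6T/\nu}$. Truncation does not increase the empirical error, so it remains to compare the two norms.

We use [7, Theorem 11.2]. For a class of functions bounded by $2L$, the probability that some member has $\|f\|_{L^2(P)}>2\|f\|+x$ is at most

$$3\,\mathbf E\,\mathcal N(\sqrt2x/24)\,e^{-nx^2/(1152L^2)}.$$

Here $\mathcal N$ is the empirical $L^2$ covering number on $2n$ sample points.

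Take the class of all $f_L-m$, where $f$ is an additive spline in at most $Q$ variables, with at most $2K$ arbitrary cells per variable. On $2n$ points, these $f$ lie in a union of at most $\big((p+1)(2n+1)^{2K}\big)^Q$ linear spaces of dimension at most $1+QD$. A truncated linear space of dimension $d$ has covering number at most $n^{Cd}$ at radius $L/(24\sqrt n)$ [7, Theorems 9.4 and 9.5].

Therefore $x^2=CL^2Q(K\log n+\log p)/n$ makes the probability at most $3/n$. Since $Q\log n\le C\Gamma$, the claim follows from Theorem 1. ∎

## 5 A Design on Which AFR Is Slow

Excluding a small set of amplitudes does not by itself rescue AFR. At each step, AFR adds the variable whose smoother $\mathcal S_j$ maximizes $\langle\mathcal S_jR,R\rangle$ for the current residual $R$, and then refits on the active set. We consider regression spline smoothers, with backfitting run to convergence. The following example is similar in spirit to the Lasso example of Dalalyan et al. [5].

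**Proposition 1.** *Let $\sigma>0$. There is a fixed binary design with $p=n+2$ and a constant $c=c(\sigma)>0$ with the following property. If $m(x)=a_1x_1+a_2x_2$ and $|a_1|,|a_2|\ge1/2$, then with probability tending to one, every iterate of AFR has squared empirical error at least $cn^{-1/2}$.*

*Proof.* Let $X_2$ be the indicator of the first $\lfloor n/2\rfloor$ observations. Let $J$ be a set of $\lfloor\sqrt n/3\rfloor$ other observations, and let $X_1=X_2+\mathbf 1_J$. Let $X_{2+i}$ be the indicator of observation $i$. In this proof, vectors are not rescaled.

On a binary column with $n_j$ ones, the smoother projects onto the span of that column and the constants. The residual has mean zero, so the score of the column is

$$\frac{(\sum_iR_iX_j^i)^2}{n_j(1-n_j/n)} .$$

Suppose one of $X_1,X_2$ is active and $R\ne0$. For large $n$, the score of the other is at most

$$\frac{5|J|^2}{n}\max_iR_i^2\le\frac59\max_iR_i^2.$$

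The indicator of a largest residual is inactive and has score at least $\max_iR_i^2$. So $X_1$ and $X_2$ are never both active before the data are interpolated.

Every iterate therefore equals $Y^i$ at some observations. At the remaining ones, it is a function of $X_1$ alone or of $X_2$ alone.

The pair $(X_1,X_2)$ splits the sample into three cells, each of size at least $|J|$. A function of one coordinate takes the same value on two cells where $m$ differs by at least $1/2$. Hence on some cell, every observation has error at least $\min(|\epsilon^i|,1/4)$. The law of large numbers, applied to the three cells, gives squared empirical error at least a constant times $|J|/n$ for all iterates simultaneously. ∎

Without a design condition, then, the exponent $1/2$ in [11] belongs to AFR and not only to its analysis. On the same design, Corollary 1 gives RFR the rate $n^{-4/5+o(1)}$ for most amplitudes.

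## 6 Conclusions and Discussions

We have given a forward algorithm, with cost linear in $p$, that nearly attains the minimax rate for sparse additive regression on every design and every support. The guarantee holds for a fixed number of relevant variables, polynomially many covariates, and all but a vanishing fraction of amplitudes.

The result has two main limitations. First, it gives no faster rate on the exceptional set, which depends on the design and the shapes and may contain any particular amplitude vector of interest. Second, the loss $\Gamma$ is doubly exponential in the number of rounds. The bounds are therefore far from practical sample sizes, and they do not match the polynomial dependence on sparsity that [2] obtains for random supports.

The second limitation comes from Lemma 4, where the required precision is raised to a fixed power in each round. A stability bound polynomial in the number of rounds would allow $r$ to grow much faster and would reduce the loss to logarithmic factors. We leave this question open.
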